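\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\pto}{\stackrel{p}{\to}}
\DeclareMathOperator{\Law}{Law}

\title{A moment criterion for $\alpha$-stable convergence of heavy-tailed ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study multi-layer perceptrons whose weights $W^{(\ell)}$ in layer $\ell$ are i.i.d., symmetric, and attracted to an $\alpha_\ell$-stable law, as the widths tend to infinity at arbitrary rates. Jung, Lee, Lee and Yang proved that, for a bounded activation, the nodes of each layer become i.i.d.\ and stable, and they observed that their scaling fails for the ReLU. For the ReLU, and for every asymptotically linear activation, we prove that some scaling gives a nontrivial i.i.d.\ limit in all layers if and only if $\E|W^{(\ell)}|^{\alpha_{\ell-1}}=\infty$ whenever $\alpha_{\ell-1}<2$. The limit is then stable, and a deterministic recursion gives the scaling and the spectral measures. Unlike in the bounded case, the limit is not universal. The scaling of a layer may have to depend on the widths of earlier layers, and for several inputs the limit may depend on the ratios $\log n_\ell/\log n_1$. We compute this dependence for tails with logarithmic corrections.
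\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of deep neural networks starts from their behavior at initialization when the layers are wide. With Gaussian weights, a multi-layer perceptron (MLP) converges to a Gaussian process \cite{neal,matthews}, and the same holds for other weight laws with enough moments \cite{hanin,br,celli}. With symmetric $\alpha$-stable weights and an activation of sublinear growth, Favaro, Fortini and Peluchetti obtained stable processes instead \cite{ffp20,ffp23}. Soto \cite{soto} proved a functional version of their result.

Our starting point is the universality theorem of Jung, Lee, Lee and Yang \cite[Theorem 3.1]{jlly}. There the weights of layer $\ell$ need only be symmetric and attracted to a stable law of some index $\alpha_\ell\in(0,2]$, and the widths $n_\ell$ grow at arbitrary rates. If the activation $\phi$ is bounded, and each layer is divided by the norming constant of the stable limit theorem, then the nodes of each layer become i.i.d.\ and stable. In \cite[Section 4]{jlly}, boundedness is replaced by a uniform integrability hypothesis, which is checked for Gaussian and for exactly stable weights under growth conditions on $\phi$. The same section shows that the theorem fails for the ReLU.

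To our knowledge, later work on the ReLU with i.i.d.\ weights of infinite variance concerns exactly stable weights. The scaling $(n\log n)^{1/\alpha}$ was found in \cite{ffp24} for one hidden layer. Bordino, Favaro and Fortini \cite{bff} treated deep networks whose widths are sent to infinity one after another. Both papers leave joint growth of the widths open. ReLU networks with dependent, conditionally Gaussian weights are studied in \cite{lee}.

Here we treat asymptotically linear activations for all the weights of \cite{jlly}, with joint growth at arbitrary rates. Theorem~\ref{thm:main} says that the nodes can be scaled to have a nontrivial i.i.d.\ limit in every layer if and only if
\begin{equation}\tag{C}\label{C}
\E|W^{(\ell)}|^{\alpha_{\ell-1}}=\infty\qquad\text{for every $\ell\ge2$ such that $\alpha_{\ell-1}<2$.}
\end{equation}
For instance, if all weights have tail of order $t^{-\alpha}(\log t)^\beta$ with $\alpha<2$, the condition is $\beta\ge-1$. So the threshold lies inside a single domain of attraction. Theorem~\ref{thm:general} identifies the scaling and the stable laws for any finite set of inputs. It contains \cite[Theorem 3.1]{jlly} and extends it to all activations of growth exponent less than $\min_\ell\alpha_{\ell-1}/\alpha_\ell$.

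Two further effects appear which are absent both for bounded activations and for exactly stable weights. Take one weight law for all layers, and suppose that the slowly varying part of its tail has a limit in $[0,\infty]$. Then a scaling that depends only on the fan-in exists exactly in the domain of \emph{normal} attraction (Theorem~\ref{thm:fanin}). Outside that domain, the limit can depend on how the widths grow (Theorem~\ref{thm:log}). For example, in a ReLU network with two hidden layers and Student $t_2$ weights, the outputs at the inputs $1$ and $-1$ are asymptotically Gaussian with correlation $1/(\pi(1+\theta))$, where $\theta=\lim\log n_2/\log n_1$ (Remark~\ref{rem:student}).

The distinction between a finite and an infinite $\alpha$-th moment is known from products of two regularly varying variables and from sample covariances \cite{cline,dr85,dr86}. Products with logarithmically corrected tails are computed in \cite{cline,kv}. Our proof also uses the classical principle that a heavy-tailed sum is large because one summand is large \cite{heyde}. The main work is to carry this principle through the layers, conditionally on the earlier layers and uniformly over all scales.

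\vspace{2mm}
\paragraph{\bf Notation}
The law $\mu_{\alpha,\sigma}$ has characteristic function $e^{-|\sigma t|^\alpha}$. For a number or vector $y$, put $q(y)=1\wedge|y|^2$. We write $\nu[f]=\int f\,d\nu$ and $\nu[f;E]=\int_Ef\,d\nu$, with $y$ as the variable of integration. For a finite measure $\nu$ and a function $h$, the function $F(t)=\nu[q(h/t)]$ is continuous on $(0,\infty)$, and
\begin{equation}\label{eq:mono}
F(t)\text{ is nonincreasing},\qquad t^2F(t)\text{ is nondecreasing}.
\end{equation}
The positive constants $c,C$ do not depend on the widths and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Inequalities are asserted for all sufficiently large widths.

\section{The Model: Perceptrons with Unbounded Activations}

The network has $d$ hidden layers, of widths $\bn=(n_1,\dots,n_d)$, and layer $d+1$ is the output. All weights and biases are independent.

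\begin{enumerate}
\item (Weights) The weights $W^{(\ell)}_{ij}$ are copies of a symmetric variable $W^{(\ell)}$ for which
\[
Q_\ell(t):=\E\,q(W^{(\ell)}/t)
\]
is positive and regularly varying with index $-\alpha_\ell$, where $\alpha_\ell\in(0,2]$. We set $Q_\ell(\infty)=0$. This says that $W^{(\ell)}$ is attracted to an $\alpha_\ell$-stable law. It covers both the heavy-tailed and the finite-variance weights of \cite{jlly}.

\item (Biases) The biases $B^{(\ell)}_i$ have law $\mu_{\alpha_\ell,\tau_\ell}$, where $\tau_1>0$ and $\tau_\ell\ge0$ for $\ell\ge2$.

\item (Activation) The function $\phi$ is continuous and not identically zero, and it acts on vectors coordinatewise. It is \emph{asymptotically linear} if $\phi(y)/y$ has finite limits $\phi_\pm$ as $y\to\pm\infty$, not both zero. We then put $\phi_\infty(y)=\phi_\pm y$ for $\pm y\ge0$. Examples are the ReLU, leaky ReLU, ELU, GELU and softplus.

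\item (Layers) Fix $k$ inputs in $\R^I$. Let $\vec x_j\in\R^k$ list their $j$-th coordinates, and let $\one=(1,\dots,1)\in\R^k$. For $i\in\N$, the pre-activations are the $\R^k$-valued variables
\[
Y^{(1)}_i=\sum_{j=1}^IW^{(1)}_{ij}\vec x_j+B^{(1)}_i\one,\qquad
Y^{(\ell)}_i=\frac1{A_\ell}\sum_{j=1}^{n_{\ell-1}}W^{(\ell)}_{ij}\phi(Y^{(\ell-1)}_j)+B^{(\ell)}_i\one .
\]
Given the earlier layers, the $Y_i^{(\ell)}$ are i.i.d. We denote their conditional law by $\xi_\ell$, and the law of $B_1^{(\ell)}\one$ by $\zeta_\ell$.

\item (Scaling and Limits) The scaling $A_\ell>0$ is a deterministic function of $n_1,\dots,n_{\ell-1}$. We write $\bn\to\infty$ for $\min_\ell n_\ell\to\infty$.

\item (Types of Layers) A layer $\ell\ge2$ is \emph{subcritical} if $|\phi(y)|\le C(1+|y|^\gamma)$ for some $0<\gamma<\alpha_{\ell-1}/\alpha_\ell$. It is \emph{critical} if $\phi$ is asymptotically linear, $\alpha_\ell=\alpha_{\ell-1}$, and either $\alpha_\ell=2$ or $\E|W^{(\ell)}|^{\alpha_\ell}=\infty$. For asymptotically linear $\phi$, condition \eqref{C} says exactly that every layer $\ell\ge2$ is subcritical or critical.
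\end{enumerate}

\section{Convergence to Stable Laws}

For $\alpha<2$ let $c_\alpha=\pi/(2\Gamma(\alpha)\sin(\pi\alpha/2))$ and $\kappa_\alpha=(1-\alpha/2)c_\alpha$, and let $\kappa_2=1/2$. We first state the result for one input.

\begin{theorem}\label{thm:main}
Let $k=1$ and let $\phi$ be asymptotically linear. The following are equivalent.
\begin{enumerate}[(i)]
\item Condition \eqref{C} holds.
\item There are scalings such that, for $\ell=2,\dots,d+1$, the law of $(Y_i^{(\ell)})_{i\ge1}$ converges weakly to $\bigotimes_{i\ge1}\mu_{\alpha_\ell,\sigma_\ell}$ as $\bn\to\infty$, where $\sigma_\ell^{\alpha_\ell}=\tau_\ell^{\alpha_\ell}+\kappa_{\alpha_\ell}$.
\item There are scalings such that, for $\ell=2,\dots,d+1$, the sequence $(Y_i^{(\ell)})_{i\ge1}$ converges in law as $\bn\to\infty$ to an i.i.d.\ sequence whose marginal is not the bias law $\zeta_\ell$.
\end{enumerate}
\end{theorem}

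The scalings and the limits come from a recursion for deterministic symmetric measures $\mu_\ell$ and $\nu_\ell$ on $\R^k$, which depend on $\bn$. The measure $\mu_\ell$ will describe a typical node, and $\nu_\ell$ the large values of a node. Start with $\mu_1=\nu_1=\Law(Y_1^{(1)})$. Given $\mu_\ell$ and $\nu_\ell$, where $\ell\le d$, set
\[
T_\ell(t)=\nu_\ell[q(y/t)],\qquad b_\ell=\inf\{t>0:n_\ell T_\ell(t)\le1\}.
\]
Let $\rho_\ell=\mu_\ell$ if layer $\ell+1$ is subcritical. Otherwise let $\rho_\ell$ be the restriction of $\nu_\ell$ to $\{|y|\le b_\ell\}$. For $\ell\ge2$ define
\begin{align*}
\pi_\ell&=n_{\ell-1}\int\Law\big(W^{(\ell)}\phi(z)/A_\ell\big)\,\rho_{\ell-1}(dz),\\
\Gamma_\ell&=n_{\ell-1}\int Q_\ell\big(A_\ell/|\phi(z)|\big)\,\delta_{\phi(z)/|\phi(z)|}\,\rho_{\ell-1}(dz).
\end{align*}
Let $\mu_\ell$ be the symmetric $\alpha_\ell$-stable law with characteristic function
\[
\exp\Big(-\tau_\ell^{\alpha_\ell}|\langle\bt,\one\rangle|^{\alpha_\ell}-\kappa_{\alpha_\ell}\Gamma_\ell\big[|\langle\bt,y\rangle|^{\alpha_\ell}\big]\Big),\qquad\bt\in\R^k,
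\]
and let
\[
\nu_\ell=\pi_\ell|_{\{|y|>1\}}+\begin{cases}\zeta_\ell&\text{if }\alpha_\ell<2,\\ \mu_\ell&\text{if }\alpha_\ell=2.\end{cases}
\]
The total mass of $\Gamma_\ell$ is
\[
m_\ell:=\pi_\ell[q]=n_{\ell-1}\,\rho_{\ell-1}\big[Q_\ell(A_\ell/|\phi|)\big].
\]
We call $A_\ell$ \emph{admissible} if $m_\ell\asymp1$.

\begin{theorem}\label{thm:general}
Let $k\ge1$, suppose that each of the layers $2,\dots,\ell$ is subcritical or critical, and let $\bn\to\infty$ along any sequence. For large $\bn$, the equations $m_2=\dots=m_\ell=1$ can be solved successively for $A_2,\dots,A_\ell$. For any admissible $A_2,\dots,A_\ell$, any $r\ge1$ and any bounded continuous $g$,
\[
\E\,g(Y_1^{(\ell)},\dots,Y_r^{(\ell)})-\mu_\ell^{\otimes r}[g]\longrightarrow0 .
\]
\end{theorem}

If $k=1$ and $m_\ell=1$, then $\mu_\ell=\mu_{\alpha_\ell,\sigma_\ell}$. So Theorem~\ref{thm:general} gives (i)$\Rightarrow$(ii) in Theorem~\ref{thm:main}. The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) is proved in Section~\ref{sec:nec}.

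\begin{remark}
Suppose that all layers are subcritical, as they are for bounded $\phi$. The scaling of \cite{jlly} satisfies $\kappa_{\alpha_\ell}n_{\ell-1}Q_\ell(A_\ell)\to c_{\alpha_\ell}$, with $c_2=1$. By \eqref{eq:sub} below it is admissible, and for $k=1$ the limit of $\mu_\ell$ has scale $\sigma$ given by $\sigma^{\alpha_\ell}=\tau_\ell^{\alpha_\ell}+c_{\alpha_\ell}\lim\mu_{\ell-1}[|\phi|^{\alpha_\ell}]$. This is the recursion of \cite[Theorem 3.1]{jlly}.
\end{remark}

\vspace{2mm}
\paragraph{\bf Idea of the proof}
In a critical layer with $\alpha<2$, the integral $\mu_{\ell-1}[|\phi|^\alpha]$ is infinite. Layer $\ell$ is then driven by the nodes of layer $\ell-1$ whose size lies between $1$ and $b_{\ell-1}$, and weak convergence of $\xi_{\ell-1}$ says nothing about these. Since $n_{\ell-1}$ may be far larger than the earlier widths, we need the tail of $\xi_{\ell-1}$ with a small relative error at all large scales. We make this part of the induction hypothesis. The moment condition forces $A_\ell\gg b_{\ell-1}$, so no single node is felt by the whole next layer. Each dyadic range of sizes contributes about as much as its neighbors. Hence the top few ranges, where the law of large numbers fails, can be discarded. Measuring tails with $q$ lets us treat $\alpha=2$ in the same framework.

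\vspace{2mm}
We now set up the induction. Random variables $Z_{\bn,K}\ge0$ are said to \emph{vanish} if
\[
\lim_{K\to\infty}\limsup_{\bn\to\infty}\P(Z_{\bn,K}>\eps)=0\qquad\text{for every }\eps>0.
\]
Let $\cH$ be the class of continuous $h\colon\R^k\to[0,\infty)$ such that $h(y)=h_\infty(y)+o(|y|)$ at infinity, where $h_\infty$ is continuous and positively homogeneous of degree one. The hypothesis $(\mathrm H_\ell)$ has three parts, in which we drop the index $\ell$.
\begin{itemize}
\item[(H1)] The laws $\mu$ are tight, $\mu[q(\phi)]\ge c$, and $\nu(\R^k)\le C$. For bounded continuous $g$, we have $\xi[g]-\mu[g]\pto0$.
\item[(H2)] For $\lambda>0$, we have $T(\lambda t)/T(t)\to\lambda^{-\alpha}$ as $t$ and $\bn$ jointly tend to infinity. There is $c>0$ such that, for every $K$, we have $t^\alpha T(t)\ge c$ on $[1,K]$ for large $\bn$.
\item[(H3)] For $h\in\cH$, the variable $\sup_{t\ge K}\big|\xi[q(h/t)]-\nu[q(h/t)]\big|/T(t)$ vanishes.
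\end{itemize}

We note some consequences, writing $n=n_\ell$ and $Y_j=Y_j^{(\ell)}$. First, $b\to\infty$ and $nT(b)=1$. By \eqref{eq:mono}, $T(t)\ge ct^{-2}$ for $t\ge1$. Hence $n\le Cb^2$, and $\nu[q(h/t)]\le CT(t)$ for all $t>0$ when $h\in\cH$. Iterating (H2) with $\lambda=2$ gives, for each $\eta>0$,
\begin{equation}\label{eq:potter}
c\,(t/s)^{-\alpha-\eta}\le T(t)/T(s)\le C\,(t/s)^{-\alpha+\eta},\qquad1\le s\le t .
\end{equation}
By (H2), the concave functions $x\mapsto n\nu[(|y|/b)^2\wedge x]$ converge to $x^{1-\alpha/2}$. By (H3), the same holds in probability with $\xi$ in place of $\nu$. So their right derivatives converge too, which means that
\begin{equation}\label{eq:top}
n\nu(|y|>\lambda b)\to(1-\tfrac\alpha2)\lambda^{-\alpha},\qquad
n\xi(|y|>\lambda b)\pto(1-\tfrac\alpha2)\lambda^{-\alpha}\qquad(\lambda>0).
\end{equation}
In particular, $\max_{j\le n}|Y_j|$ is $O_p(b)$, and it is $o_p(b)$ if $\alpha=2$.

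The first lemma passes from $\xi$ to the sample $Y_1,\dots,Y_n$. For $h\in\cH$ put
\[
N_h(t)=\sum_{j=1}^nq\big(h(Y_j)/t\big),\qquad\bar N_h(t)=n\nu\big[q(h/t);|y|\le b\big],\qquad
R(t)=\begin{cases}nT(t),&t\le b,\\ b^2/t^2,&t\ge b.\end{cases}
\]
All three functions satisfy \eqref{eq:mono}.

\begin{lemma}\label{lem:sample}
Assume $(\mathrm H_\ell)$, and let $h\in\cH$.
\begin{enumerate}[(a)]
\item The supremum of $|N_h-\bar N_h|/R$ over $[K,b/K]$ vanishes. If $\alpha=2$, so does the supremum over $[K,\infty)$.
\item We have $\bar N_h\le CR$ on $(0,\infty)$, and $\sup_{t>0}N_h(t)/R(t)=O_p(1)$.
\item If $\phi$ is asymptotically linear, then $\bar N_{|\phi|}\ge cR$ on $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (H3) we may work on the event that $\xi[q(h/t)]\le CT(t)$ for all $t\ge K$. Given $\xi$, and for $K\le t\le b$, the variable $N_h(t)$ then has mean $n\xi[q(h/t)]$ and variance at most $CR(t)$. Fix $\lambda>1$ and consider those points $t_i=\lambda^{-i}b/K$, $i\ge0$, that are at least $K$. By \eqref{eq:potter}, $\sum_i1/R(t_i)\le C_\lambda K^{-\alpha/2}$. Chebyshev's inequality shows that
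\[
\max_i\big|N_h(t_i)-n\xi[q(h/t_i)]\big|/R(t_i)
\]
vanishes. Every $t\in[K,b/K]$ satisfies $t\le t_i\le\lambda t$ for some $i$. By \eqref{eq:mono}, passing from $t_i$ to $t$ adds at most $C(\lambda^2-1)$ to the relative error, and $\lambda$ is arbitrary. Now (H3) lets us replace $\xi$ by $\nu$. Finally,
\begin{equation}\label{eq:cut}
0\le n\nu[q(h/t)]-\bar N_h(t)\le n\nu(|y|>b)\le1,
\end{equation}
while $R\ge cK^{\alpha/2}$ on $[K,b/K]$. This proves the first claim.

Let $\alpha=2$ and fix $K$. With probability tending to one, $\max_jh(Y_j)\le b/K$, and then $t^2N_h(t)$ is constant on $[b/K,\infty)$. On this interval $t^2\bar N_h(t)$ varies by at most $Cb^2n\nu(h>b/K)$, which is $o(b^2)$ by \eqref{eq:top}. Also $t^2R(t)$ is nondecreasing and at least $b^2/K^2$ there. So the relative error on $[b/K,\infty)$ exceeds its value at $b/K$ by at most $o(1)$.

(b) For $t\le b$ we have $\bar N_h(t)\le CnT(t)$. For $t\ge b$ we have $t^2\bar N_h(t)\le Cn\nu[1+|y|^2\wedge b^2]\le Cb^2$. This proves the first bound. By (a), it remains to bound $N_h/R$ outside $[K,b/K]$ for fixed $K$. For $t\le K$, we have $N_h(t)\le n\le CK^2R(t)$. For $t\ge b/K$, we have $t^2R(t)\ge b^2/K^2$ and $t^2N_h(t)\le C\sum_j(1+|Y_j|^2)$. The last sum is $O_p(b^2)$. Indeed, $n\le Cb^2$, $\max_j|Y_j|=O_p(b)$, and the conditional mean of $\sum_jq(Y_j/b)$ tends to $1$ in probability.

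(c) The measure $\nu$ is symmetric, and $|\phi(y)|+|\phi(-y)|\ge c|y|$ for large $|y|$. Hence $\nu[q(\phi/t)]\ge cT(t)-Ct^{-2}$. If $\alpha<2$, the last term is negligible for large $t$, by \eqref{eq:potter}. If $\alpha=2$, then $\nu\ge\mu$, so we also have $\nu[q(\phi/t)]\ge ct^{-2}$ for $t\ge1$. In both cases $\nu[q(\phi/t)]\ge cT(t)$ for large $t$. By \eqref{eq:cut}, the claim holds on $[K,b/K]$ for a large fixed $K$. It extends to $(0,\infty)$ by \eqref{eq:mono}, because $R\le Cn$ and $t^2R(t)\le b^2$.
\end{proof}

We next move from layer $\ell-1$ to layer $\ell$. Let
\[
v_j=\phi(Y_j^{(\ell-1)})/A_\ell,\qquad\hat\pi=\sum_{j=1}^{n_{\ell-1}}\Law(W^{(\ell)}v_j\mid v_j),\qquad\Pi(t)=\pi_\ell[q(y/t)].
\]

\begin{lemma}\label{lem:coef}
Assume $(\mathrm H_{\ell-1})$. Let layer $\ell$ be subcritical or critical, and let $A_\ell$ be admissible. Then, for every $\delta>0$ and every $h\in\cH$ with $h=h_\infty$,
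\begin{gather}
\max_j|v_j|\pto0,\qquad n_{\ell-1}\,\rho_{\ell-1}(|\phi|>\delta A_\ell)\to0,\label{eq:S1}\\
\sup_{t\ge1}\big|\hat\pi[q(h/t)]-\pi_\ell[q(h/t)]\big|/\Pi(t)\pto0 .\label{eq:S2}
\end{gather}
\end{lemma}

\begin{proof}
In this proof $W,Q,A,\alpha$ belong to layer $\ell$, and all other objects without an index belong to layer $\ell-1$. We condition on the sign of $W$. For \eqref{eq:S2}, it is then enough to show, for $g=h(\phi)$ and $g=h(-\phi)$, that
\begin{equation}\label{eq:goal}
\sup_{s\ge A}\ \frac{\big|\sum_jQ(s/g(Y_j))-n\rho[Q(s/g)]\big|}{n\rho[Q(s/|\phi|)]}\pto0 .
\end{equation}

\noindent{\bf Subcritical case.}
Here $\rho=\mu$ and $g\le C|\phi|$. Choose $p>\alpha$ with $\gamma p<\alpha_{\ell-1}$. By (H3) and \eqref{eq:potter}, $\xi[|\phi|^p]=O_p(1)$, and so $n^{-1}\sum_j|\phi(Y_j)|^p=O_p(1)$. Also $\mu[|\phi|^p]\le C$, since the laws $\mu$ are either equal to $\Law(Y_1^{(1)})$ or form a tight family of symmetric $\alpha_{\ell-1}$-stable laws. Truncation, Chebyshev's inequality and (H1) now give
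\[
\frac1n\sum_jg(Y_j)^\alpha-\mu[g^\alpha]\pto0 .
\]
Since $m_\ell\ge nQ(A)\mu[q(\phi)]$, we have $nQ(A)\le C$. Therefore $A\to\infty$ and $nA^{-p}\to0$, and the bounds on the $p$-th moments give \eqref{eq:S1}. By Lemma~\ref{lem:rv}(c), uniformly in $s\ge A$,
\begin{equation}\label{eq:sub}
\sum_jQ(s/g(Y_j))=nQ(s)\big(\mu[g^\alpha]+o_p(1)\big),\qquad n\rho[Q(s/g)]=nQ(s)\big(\mu[g^\alpha]+o(1)\big).
\end{equation}
This applies also to $g=|\phi|$, and $\mu[|\phi|^\alpha]\ge\mu[q(\phi)]\ge c$. So \eqref{eq:goal} follows.

\noindent{\bf Critical case.}
Now $g\in\cH$. Put $V=s/|W|$ and $\bar R(s)=\E R(V)$, where expectations are over $W$ alone. Then
\[
\sum_jQ(s/g(Y_j))=\E N_g(V),\qquad n\rho[Q(s/g)]=\E\bar N_g(V).
\]
By Lemma~\ref{lem:sample}(b) and (c),
\begin{equation}\label{eq:order}
n\rho[Q(s/|\phi|)]\asymp\bar R(s),\qquad s>0 .
\end{equation}
In particular $\bar R(A)\le C$. For $\lambda\le1$ we have $R(\lambda b)\to\lambda^{-\alpha}$, so Fatou's lemma gives
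\[
\liminf\bar R(Mb)\ge\E\big[(|W|/M)^\alpha;|W|\ge M\big],\qquad M>0 .
\]
If $\alpha<2$, the right side is infinite for every $M$. If $\alpha=2$, it tends to infinity as $M\to0$. As $\bar R$ is nonincreasing, we obtain, using only the upper bound $m_\ell\le C$, that
\begin{equation}\label{eq:Ab}
A/b\to\infty\quad\text{if }\alpha<2,\qquad A\ge cb\quad\text{if }\alpha=2 .
\end{equation}
Together with \eqref{eq:top}, this gives \eqref{eq:S1}.

By Lemma~\ref{lem:sample}(a) and (b), \eqref{eq:goal} follows if, for each fixed $K$ and uniformly in $s\ge A$,
\begin{equation}\label{eq:edges}
\E[R(V);V<K]=o(\bar R(s)),\qquad\text{and, if $\alpha<2$,}\qquad\E[R(V);V>b/K]=o(\bar R(s)).
\end{equation}
The first expectation is at most $Cn\P(|W|>s/K)$. If $\alpha=2$, this is $o(nQ(s))$ by Lemma~\ref{lem:rv}(a). Since $R(t)\ge R(1)q(1/t)$, we have $\bar R(s)\ge cnQ(s)$, and this case is done.

Let $\alpha<2$. The first expectation in \eqref{eq:edges} is $O(nQ(s))$. The second is at most $K^2Q(s/b)$, because $R(t)\le K^2q(b/t)$ for $t>b/K$. Let $c'=(1-\alpha/2)(1-2^{-\alpha})$. For fixed $\lambda>0$, Lemma~\ref{lem:rv}(a) and \eqref{eq:Ab} give, uniformly in $s\ge A$,
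\[
\P(\lambda/2<V\le\lambda)\sim c'\lambda^\alpha Q(s),\qquad\P(\lambda b/2<V\le\lambda b)\sim c'\lambda^\alpha Q(s/b).
\]
By (H2), for each $\lambda=1,2,4,\dots$ the first event eventually contributes at least $cnQ(s)$ to $\bar R(s)$, with $c$ independent of $\lambda$. These events are disjoint, so $\bar R(s)/(nQ(s))\to\infty$ uniformly. For each $\lambda=1,\frac12,\frac14,\dots$ the second event eventually contributes at least $c'Q(s/b)/2$. So $\bar R(s)/Q(s/b)\to\infty$ uniformly as well. This proves \eqref{eq:edges}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The nodes are conditionally i.i.d., so the convergence follows from (H1) by passing to subsequences along which $\mu_\ell$ converges. It therefore suffices to prove $(\mathrm H_\ell)$ by induction, and to solve $m_\ell=1$ on the way. Objects without an index now belong to layer $\ell$.

\noindent{\bf Case $\ell=1$.}
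Here $\xi=\mu=\nu$, so (H3) is trivial. Since $\tau_1>0$, each coordinate of $Y_1^{(1)}$ has full support, which gives (H1). The function
\[
D(t)=\sum_{j=1}^IQ(t/|\vec x_j|)+\zeta[q(y/t)]
\]
is regularly varying with index $-\alpha$, and $D(t)\ge ct^{-\alpha}$ for $t\ge1$. For independent $X,X'$ with $X'$ symmetric,
\begin{equation}\label{eq:symm}
\P(|X+X'|>t)\ge\tfrac12\P(|X|>t).
\end{equation}
Hence $T\ge cD$. If $\alpha<2$, then Lemma~\ref{lem:jump}(b) with $h=|\cdot|$ gives $T\sim D$. If $\alpha=2$, a union bound gives $\nu(|y|>t)=o(D(t))=o(T(t))$, so $t^2T(t)=2\int_0^tu\,\nu(|y|>u)\,du$ is slowly varying. This proves (H2).

\noindent{\bf Case $\ell>1$.}
The mass $m$ is continuous in $A$ and tends to $0$ as $A\to\infty$. At $A=1$ it is at least $n_{\ell-1}Q(1)\rho_{\ell-1}[q(\phi)]\ge cn_{\ell-1}$, by (H1) or Lemma~\ref{lem:sample}(c) for layer $\ell-1$. So $m=1$ has a solution. Now let $A$ be any admissible scaling.

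\emph{Proof of (H1).} The characteristic function of $\xi$ is that of $\zeta$ multiplied by $\prod_j\psi_W(\langle\bt,v_j\rangle)$, where $\psi_W$ is the characteristic function of $W$. By Lemmas~\ref{lem:rv}(b) and~\ref{lem:coef},
\[
-\log\prod_j\psi_W(\langle\bt,v_j\rangle)=(\kappa_\alpha+o_p(1))\,\hat\pi[q(\langle\bt,y\rangle)]=\kappa_\alpha\pi[q(\langle\bt,y\rangle)]+o_p(1).
\]
By \eqref{eq:S1} and Lemma~\ref{lem:rv}(c), $\pi[q(\langle\bt,y\rangle)]=\Gamma[|\langle\bt,y\rangle|^\alpha]+o(1)$. Since $m\asymp1$, every subsequence has a further subsequence along which $\mu$ converges to a stable law $\mu_*$ with a nondegenerate coordinate. That coordinate has full support, so $\mu_*[q(\phi)]>0$. Along such a subsequence, the characteristic functions show that the law of $(Y_1,Y_2)$ tends to $\mu_*^{\otimes2}$. Thus $\xi[g]\to\mu_*[g]$ in $L^2$. Finally, $\nu(\R^k)\le m+1$.

\emph{Proof of (H2).} Fix $\lambda\ge1$. We have $\hat\pi[q(y/t)]=\sum_jQ(t/|v_j|)$ and $\max_j|v_j|\pto0$. So replacing $t$ by $\lambda t$ multiplies this sum by $\lambda^{-\alpha}+o_p(1)$, uniformly in $t\ge1$. By \eqref{eq:S2}, the deterministic function $\Pi$ inherits this property:
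\begin{equation}\label{eq:Pi}
\sup_{t\ge1}\big|\Pi(\lambda t)/\Pi(t)-\lambda^{-\alpha}\big|\to0,\qquad\Pi(1)=m\asymp1 .
\end{equation}
In particular $\Pi$ satisfies \eqref{eq:potter}. For $t\ge1$,
\[
T(t)=\Pi(t)-t^{-2}\pi[|y|^2;|y|\le1]+\begin{cases}\zeta[q(y/t)],&\alpha<2,\\ \mu[q(y/t)],&\alpha=2,\end{cases}
\]
and $\pi[|y|^2;|y|\le1]\le m$.

Let $\alpha<2$. Then $t^{-2}=o(\Pi(t))$, and $t^\alpha\zeta[q(y/t)]$ has a finite limit. This gives the first part of (H2). Also $t^\alpha\Pi(t)=m+o(1)$ uniformly on $[1,K]$, so $t^\alpha T(t)\ge m(1-2^{\alpha-2})-o(1)$ on $[2,K]$. Using monotonicity on $[1,2]$, we get constants independent of $K$ such that
\begin{equation}\label{eq:flat}
c\le t^\alpha T(t)\le C\qquad\text{on $[1,K]$, for large $\bn$.}
\end{equation}

Let $\alpha=2$. Then $t^2T(t)\ge\mu[q]\ge c$, and hence $\Pi\le CT$ on $[1,\infty)$. The Gaussian laws $\mu$ have bounded covariances. So, as $t,\bn\to\infty$,
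\[
(\lambda t)^2T(\lambda t)-t^2T(t)=(\lambda t)^2\Pi(\lambda t)-t^2\Pi(t)+o(1)=o(t^2T(t)).
\]
This proves (H2). In both cases we have also obtained
\begin{equation}\label{eq:dom}
\Pi(t)+\zeta[q(y/t)]+t^{-2}\asymp T(t),\qquad t\ge1 .
\end{equation}

\emph{Proof of (H3).} Write $F\approx G$ if $\sup_{t\ge K}|F(t)-G(t)|/T(t)$ vanishes. We condition on the earlier layers. Then $\xi$ is the law of $S=\sum_{j\ge0}X_j$, where $X_0=B_1\one$ and $X_j=W_{1j}v_j$. By \eqref{eq:S2} and \eqref{eq:dom}, with probability tending to one,
\[
D(t):=\sum_{j\ge0}\E\,q(X_j/t)\le CT(t)\qquad\text{for all }t\ge1.
\]

Let $\alpha<2$. By (H2), the bound in Lemma~\ref{lem:jump}(b) is at most $(C(\eps+M^{-\alpha}+\delta^{2-\alpha})+o(1))T(t)$ as $t,\bn\to\infty$, with $C$ independent of $\eps,M,\delta$. Therefore
\[
\xi[q(h/t)]\approx(\hat\pi+\zeta)[q(h_\infty/t)]\approx(\pi+\zeta)[q(h_\infty/t)]\approx\nu[q(h_\infty/t)]\approx\nu[q(h/t)].
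\]
The second step is \eqref{eq:S2}. The third drops a term of size $O(t^{-2})$. The fourth is \eqref{eq:pointwise} with $s=0$.

Let $\alpha=2$. By \eqref{eq:S1} and Lemma~\ref{lem:rv}(a), $\hat\pi(|y|>1)\pto0$ and $\pi(|y|>1)\to0$. Take $E_0=\emptyset$ and $E_j=\{|X_j|>1\}$ for $j\ge1$, and let $E=\bigcup_jE_j$. Lemma~\ref{lem:jump}(a) gives
\[
\E[q(h(S)/t);E]\approx\hat\pi[q(h_\infty/t);|y|>1].
\]
Let $t_0=1\vee\max_{|y|\le1}h_\infty(y)$. For $t\ge t_0$ the right side equals
\[
\hat\pi[q(h_\infty/t)]-(t_0/t)^2\,\hat\pi[q(h_\infty/t_0)]+O\big(t^{-2}\hat\pi(|y|>1)\big),
\]
and the same identity holds for $\pi$. By \eqref{eq:S2}, and then by \eqref{eq:pointwise} with $s=0$,
\begin{equation}\label{eq:big}
\E[q(h(S)/t);E]\approx\pi[q(h_\infty/t);|y|>1]\approx\pi[q(h/t);|y|>1].
\end{equation}
On $E^c$ we have $S=X_0+\sum_{j\ge1}X_j1_{\{|X_j|\le1\}}$. This sum has a bounded fourth moment, because $X_0$ is Gaussian and $D(1)\le C$. So, for $t\ge M\ge1$,
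\begin{align*}
\big|t^2\E[q(h(S)/t);E^c]-\xi[h^2\wedge M^2]\big|&\le CM^{-2}+M^2\hat\pi(|y|>1),\\
\big|t^2\mu[q(h/t)]-\mu[h^2\wedge M^2]\big|&\le CM^{-2}.
\end{align*}
By (H1) and $t^2T(t)\ge c$, it follows that $\E[q(h(S)/t);E^c]\approx\mu[q(h/t)]$. Adding \eqref{eq:big} gives (H3).
\end{proof}

\begin{remark}
By \eqref{eq:sub}, \eqref{eq:order} and \eqref{eq:dom}, the orders of magnitude of $m_\ell$ and $T_\ell$ depend on the inputs only through that of $T_1$. The latter is the same for all finite sets of inputs that contain a nonzero input. So one scaling is admissible for all such sets.
\end{remark}

\section{Necessity of the Assumptions}\label{sec:nec}

We first show that no scaling can make up for a failure of \eqref{C}. We then show that a scaling by the fan-in alone, as in \cite{jlly}, is not enough in general. Throughout this section, $k=1$ and $\phi$ is asymptotically linear.

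\begin{proof}[Proof of Theorem~\ref{thm:main}, (iii)$\Rightarrow$(i)]
Assume (iii).

\emph{Step 1. If layers $2,\dots,j$ are subcritical or critical, then $A_2,\dots,A_j$ are admissible.}
Suppose this is known up to $A_{j-1}$, and let $A_j^*$ solve $m_j=1$. The characteristic function of the bias has no zeros. So the sum $\sum_iW^{(j)}_{1i}\phi(Y_i^{(j-1)})$ has a nondegenerate limit law when divided by $A_j$, by (iii), and also when divided by $A_j^*$, by Theorem~\ref{thm:general}. The convergence of types theorem gives $A_j\asymp A_j^*$. Then $m_j\asymp1$ by \eqref{eq:mono}.

Now suppose that \eqref{C} first fails at layer $\ell$. Write $W=W^{(\ell)}$ and $A=A_\ell$, and let all other objects without an index belong to layer $\ell-1$. Thus $\alpha<2$ and $\E|W|^\alpha<\infty$. By Step 1, $(\mathrm H_{\ell-1})$ holds along every sequence $\bn\to\infty$.

\emph{Step 2. There is a sequence $\bn\to\infty$ along which $R(t)\le C(b/t)^\alpha$ for all $t>0$.}
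Set all widths other than $n_{\ell-1}$ equal to $r$, and let $r\to\infty$. The function $T$ does not depend on $n_{\ell-1}$. There are $t_r\to\infty$ such that
\[
t^\alpha T(t)\le Ct_r^\alpha T(t_r)\qquad\text{for }0<t\le t_r .
\]
For $\ell\ge3$, this follows from \eqref{eq:flat} by a diagonal argument. For $\ell=2$, the function $t^\alpha T(t)$ is fixed, continuous, and bounded below on $[1,\infty)$. If it is bounded, any $t_r$ will do, and otherwise we take points at which it equals its running maximum. Now put $n=n_{\ell-1}=\lfloor1/T(t_r)\rfloor$. Then $n\to\infty$, $b\le t_r$, and $b\asymp t_r$ by \eqref{eq:potter}. This gives the bound for $t\le b$. For $t\ge b$ it is immediate.

\emph{Step 3. Along this sequence, $A\asymp b$.}
Let $S=\sum_jW_{1j}v_j$. By \eqref{eq:subadd}, Lemma~\ref{lem:sample}(b) and Step 2, the conditional mean of $q(S)$ is at most
\[
\sum_jQ_\ell(1/|v_j|)\le O_p(1)\,\E R(A/|W|)\le O_p(1)\,(b/A)^\alpha\,\E|W|^\alpha .
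\]
If $A/b\to\infty$ along a subsequence, then $S\pto0$ and the limit is the bias law, which (iii) excludes. Next, assume for definiteness that $\phi_+\ne0$. By \eqref{eq:top} and the symmetry of $\xi$,
\begin{equation}\label{eq:oneside}
n\xi(y>\lambda b)\pto\tfrac12(1-\tfrac\alpha2)\lambda^{-\alpha},\qquad\lambda>0.
\end{equation}
If $A/b\to0$ along a subsequence, this gives $\max_j|v_j|\to\infty$ in probability. By \eqref{eq:symm}, $S$ is then not tight, which (iii) also excludes.

\emph{Step 4. The nodes stay dependent.}
Let $\psi$ be the characteristic function of the limit of $S$. For fixed $t>0$, put $U(y)=\psi_W(t\phi(y)/A)$ and $\Psi=\prod_{j\le n}U(Y_j)$. Two nodes of layer $\ell$ are asymptotically independent, so $\E\Psi\to\psi(t)$ and $\E\Psi^2\to\psi(t)^2$. Hence $\Psi\to\psi(t)$ in $L^2$. If $t$ is so small that $\psi(t)\neq0$, then
\[
1+n\operatorname{Var}_\xi(U)\le\Big(\frac{\xi[U^2]}{\xi[U]^2}\Big)^n=\frac{\E[\Psi^2\mid\xi]}{\E[\Psi\mid\xi]^2}\pto1 .
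\]
On the other hand, $|\phi(y)|/A\asymp1$ for $b<y\le2b$, and $\psi_W<1$ in a punctured neighborhood of $0$. So, for small $t$, there is $\delta>0$ with $U\le1-\delta$ on $(b,2b]$. By \eqref{eq:oneside}, $n\xi((b,2b])$ has a positive limit in probability. By (H1) and $A\to\infty$, we have $\xi(U\ge1-\delta/2)\pto1$. Therefore $n\operatorname{Var}_\xi(U)\ge c$ with probability tending to one, a contradiction.
\end{proof}

\begin{theorem}\label{thm:fanin}
Let $d\ge2$ and let all layers have the same weight law, of index $\alpha$. Suppose that $L_*=\lim_{t\to\infty}t^\alpha Q(t)$ exists in $[0,\infty]$, as it always does when $\alpha=2$. Then statement (iii) of Theorem~\ref{thm:main} can be achieved with each $A_\ell$ a function of $n_{\ell-1}$ alone if and only if $0<L_*<\infty$.
\end{theorem}

\begin{proof}
Let $0<L_*<\infty$. For $\alpha<2$, the scaling is given in Theorem~\ref{thm:normal} below. For $\alpha=2$ we have $L_*=\E W^2$, and the usual choice $A_\ell^2=n_{\ell-1}$ works. Indeed, suppose that $\rho_{\ell-1}$ converges weakly and that $|y|^2$ is uniformly integrable under it, as is true for $\ell=2$. Then $m_\ell\to L_*\lim\rho_{\ell-1}[\phi^2]>0$ and $\pi_\ell[|y|^2;|y|>1]\to0$. So $\mu_\ell$ converges, and $\rho_\ell$ has the same two properties.

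Conversely, let $L_*\in\{0,\infty\}$ and suppose that such scalings exist. Then \eqref{C} holds, and the scalings are admissible by Step 1 above. By Theorem~\ref{thm:general}, $m_2$ and $m_3$ have positive finite limits $m$ and $m'$. Put
\[
F(n_1,n_2)=n_2\,\nu_2[Q(A_3/|\phi|)].
\]
Here $\nu_2$ depends only on $n_1$, and $A_3$ only on $n_2$. By \eqref{eq:top} and \eqref{eq:Ab}, $A_3\to\infty$, and the region $|y|>b_2$ contributes $o(1)$ to $F$. Hence $F\to m'$ as $\min(n_1,n_2)\to\infty$. We compare the two iterated limits.

For a finite measure $\nu$, let $g(\nu)=\lim_{t\to\infty}t^\alpha\nu[q(\phi/t)]\in[0,\infty]$ when the limit exists. Let $U(A)=\E[1\wedge|W/A|^\alpha]$ and $V=A/|W|$. We have $\nu[Q(A/|\phi|)]=\E\,\nu[q(\phi/V)]$, and $\P(V\le K)=o(U(A))$ for each $K$ by Lemma~\ref{lem:rv}(a). Consequently,
\[
\nu[Q(A/|\phi|)]/U(A)\to g(\nu)\qquad(A\to\infty).
\]
As $n_1\to\infty$, the measure $\nu_2$ has a weak limit $\nu_*$. If $\alpha=2$, it is a nondegenerate Gaussian law. If $\alpha<2$, then by \eqref{eq:S1} it is $\zeta_2$ plus the symmetric measure on $\{|y|>1\}$ that gives mass $(1-\alpha/2)mt^{-\alpha}$ to $\{|y|>t\}$. In both cases $0<g(\nu_*)<\infty$. Sending first $n_1$ and then $n_2$ to infinity gives $n_2U(A_3)\to m'/g(\nu_*)$. The opposite order then gives $g(\nu_2)\to g(\nu_*)$ as $n_1\to\infty$, provided that $g(\nu_2)$ exists.

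We compute $g(\nu_2)$ for large fixed $n_1$. If $\alpha=2$, then $\E W^2=\infty$, and so $g(\nu_2)=\nu_2[\phi^2]=\infty$. If $\alpha<2$, then for symmetric $\nu$ the number $g(\nu)$ is a fixed positive multiple of $\lim t^\alpha\nu(|y|>t)$, whenever this limit exists. Since $\rho_1$ has compact support, $g(\nu_2)=\infty$ if $L_*=\infty$, and $g(\nu_2)=g(\zeta_2)<g(\nu_*)$ if $L_*=0$. Each case contradicts $g(\nu_2)\to g(\nu_*)$.
\end{proof}

\section{Explicit Limits with Several Inputs}

We now solve the recursion when $\phi$ is asymptotically linear and the weights of every layer satisfy
\begin{equation}\label{eq:logtail}
\P(|W|>t)\sim t^{-\alpha}(\alpha\log t)^\beta,\qquad0<\alpha\le2,\quad\beta\ge0 .
\end{equation}
A constant factor in the tail can be absorbed into the inputs and the scalings. All layers $\ell\ge2$ are critical. Let $\cF$ be the set of continuous $f\colon\R^k\to[0,\infty)$ that are positively homogeneous of degree $\alpha$. For $f\in\cF$ and $\bt\in\R^k$, put
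\[
\Phi f(y)=\tfrac12f(\phi_\infty(y))+\tfrac12f(\phi_\infty(-y)),\qquad f_\bt(y)=|\langle\bt,y\rangle|^\alpha .
\]
The map $\Phi$ preserves $\cF$, and it preserves strict positivity away from the origin.

In the domain of normal attraction, the scaling found in \cite{ffp24,bff} for stable weights is valid for all weight laws and all rates of growth.

\begin{theorem}\label{thm:normal}
Let $\alpha<2$, $\beta=0$ and $A_\ell=(n_{\ell-1}\log n_{\ell-1})^{1/\alpha}$. As $\bn\to\infty$, the nodes of layer $\ell\ge2$ converge jointly to i.i.d.\ vectors with characteristic function $e^{-\Lambda_\ell(f_\bt)}$, where
\[
\Lambda_1(f)=\tau_1^\alpha f(\one)+c_\alpha\sum_{j=1}^If(\vec x_j),\qquad\Lambda_\ell(f)=\tau_\ell^\alpha f(\one)+\Lambda_{\ell-1}(\Phi f).
\]
\end{theorem}

In the remaining cases the rates of growth enter the limit. Put $N=\log n_1$, and
\[
\beta'=\beta,\quad G(u)=c_\alpha u^{\beta'}\quad\text{if }\alpha<2,\qquad\qquad
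\beta'=\beta+1,\quad G(u)=\frac{u^{\beta'}}{2\beta'}\quad\text{if }\alpha=2 .
\]
Then $\kappa_\alpha Q(s)\sim s^{-\alpha}G(\alpha\log s)$ as $s\to\infty$.

\begin{theorem}\label{thm:log}
Let $\beta>0$ or $\alpha=2$, and suppose that some input is nonzero. Let $\bn\to\infty$ with $\log n_\ell/N\to\theta_\ell\in(0,\infty)$, and take
\[
A_2^\alpha=n_1N^{\beta+1+\beta'},\qquad A_\ell^\alpha=n_{\ell-1}N^{\beta+1}\quad(\ell\ge3).
\]
Then the nodes of layer $\ell\ge2$ converge jointly to i.i.d.\ vectors, whose law $\mu_\ell^*$ has characteristic function
\[
\exp\Big(-\tau_\ell^\alpha|\langle\bt,\one\rangle|^\alpha-\int G(\theta_{\ell-1}-u)\,e_{\ell-1}^{f_\bt}(du)\Big).
\]
Here the measures $e^f_\ell$ on $[0,\theta_\ell]$ are defined by $e_1^f(dv)=\sum_j\Phi f(\vec x_j)\,v^\beta\,dv$ and
\[
e_\ell^f(dv)=\Big(\int(\theta_{\ell-1}-u+v)^\beta\,e_{\ell-1}^{\Phi f}(du)\Big)dv+
\begin{cases}c_\alpha^{-1}\tau_\ell^\alpha\,\Phi f(\one)\,dv,&\alpha<2,\\ \mu_\ell^*[f\circ\phi]\,\delta_0(dv),&\alpha=2.\end{cases}
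\]
\end{theorem}

\begin{remark}\label{rem:student}
Take the ReLU and Student weights with two degrees of freedom, so that $\alpha=2$ and $\beta=0$. Let $d=2$, $\tau_2=\tau_3=0$ and $\theta=\theta_2$. Put $\Sigma=\frac12\sum_j\big(\vec x_j^{\,+}(\vec x_j^{\,+})^\top+\vec x_j^{\,-}(\vec x_j^{\,-})^\top\big)$, where $\vec x_j^{\,\pm}$ are the positive and negative parts. Since $\Phi\Phi f_\bt=\frac12\Phi f_\bt$, a node of layer 2 converges to $Z\sim\mathcal N(0,\Sigma/2)$, and the output converges to a centered Gaussian vector with covariance
\[
\theta\,\E\big[\phi(Z)\phi(Z)^\top\big]+\frac{\theta^2}4\,\Sigma .
\]
The first term is the usual Gaussian recursion. The second comes from rare large nodes in layer 2, and it cannot be removed by rescaling. For $I=1$ and the inputs $\pm1$, the diagonal entries are $\theta(1+\theta)/8$ and the off-diagonal entry is $\theta/(8\pi)$. The correlation is therefore $1/(\pi(1+\theta))$. It equals $1/(2\pi)$ for equal widths, whereas the Gaussian recursion predicts $1/\pi$.
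\end{remark}

\begin{proof}[Proof of Theorems~\ref{thm:normal} and~\ref{thm:log}]
By Theorem~\ref{thm:general}, it is enough to check admissibility and to find the limit of $\kappa_\alpha\Gamma_\ell[f]$ for $f\in\cF$. We begin with estimates that serve both theorems. Let
\[
J(s)=\E[|W|^\alpha;|W|\le s]\sim(\alpha\log s)^{\beta+1}/(\beta+1).
\]
Once $A_2,\dots,A_\ell$ are admissible, \eqref{eq:potter} gives $\alpha\log b_\ell\sim\log n_\ell$.

Lemma~\ref{lem:point}, applied to $(f\circ\phi)^{1/\alpha}$, gives $|f\circ\phi-f\circ\phi_\infty|\le\eps|y|^\alpha+C_\eps$. For $\alpha<2$ we have $t^\alpha\P(|B_1^{(\ell)}|>t)\to\tau_\ell^\alpha/c_\alpha$. So, as $r\to\infty$,
\begin{equation}\label{eq:bias}
\zeta_\ell[f\circ\phi;|y|\le r]=\big(c_\alpha^{-1}\tau_\ell^\alpha\,\Phi f(\one)+o(1)\big)\,\alpha\log r .
\end{equation}
For $\alpha=2$ the left side is bounded. Next we claim that
\begin{equation}\label{eq:first}
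\nu_1[f\circ\phi;|y|\le r]=J(r)\sum_j\Phi f(\vec x_j)+\zeta_1[f\circ\phi;|y|\le r]+o(J(r)).
\end{equation}
Let $X_0,\dots,X_I$ be the summands of $Y_1^{(1)}$, and let $X'\ge X''$ be the two largest of their norms. By Lemma~\ref{lem:point}, $f(\phi(Y_1^{(1)}))$ differs from $\sum_jf(\phi_\infty(X_j))$ by at most $\eps(X')^\alpha+C_\eps(1+(X'')^\alpha)$. By independence, $\E(X'')^\alpha<\infty$. Passing between the truncations $|Y_1^{(1)}|\le r$, $X'\le r$ and $|X_j|\le r$ costs $O(r^\alpha\P(X'>cr))=o(J(r))$. This proves \eqref{eq:first}.

Finally, the symmetry of $W$ gives, for $\ell\ge2$,
\begin{equation}\label{eq:step}
\pi_\ell[f\circ\phi_\infty;1<|y|\le r]=\frac{n_{\ell-1}}{A_\ell^\alpha}\,\rho_{\ell-1}\Big[\Phi f(\phi)\,\big(J(rA_\ell/|\phi|)-J(A_\ell/|\phi|)\big)\Big].
\end{equation}
The same identity holds with $|\cdot|^\alpha$ in place of both $f\circ\phi_\infty$ and $\Phi f$. Replacing $\phi_\infty$ by $\phi$ on the left of \eqref{eq:step} costs at most
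\begin{equation}\label{eq:cost}
\eps\,\pi_\ell[|y|^\alpha;1<|y|\le r]+C_\eps\,\pi_\ell(|y|>1).
\end{equation}
For admissible scalings, $\pi_\ell(|y|>1)$ is bounded, and it tends to $0$ if $\alpha=2$.

\noindent{\bf Case $\alpha<2$ and $\beta=0$.}
We show by induction that the scalings up to $A_\ell$ are admissible and that
\[
\rho_\ell[f\circ\phi]/\log n_\ell\to c_\alpha^{-1}\Lambda_\ell(\Phi f),\qquad f\in\cF.
\]
For $\ell=1$, use \eqref{eq:bias} and \eqref{eq:first}. Assume the claim for $\ell-1$. Since $Q(s)\le Cs^{-\alpha}$ for all $s>0$, we have $m_\ell\le C$, and so $A_\ell/b_{\ell-1}\to\infty$ by \eqref{eq:Ab}. Thus $A_\ell/|\phi|\to\infty$ uniformly on the support of $\rho_{\ell-1}$, and
\[
\kappa_\alpha\Gamma_\ell[f]=(c_\alpha+o(1))\,n_{\ell-1}A_\ell^{-\alpha}\rho_{\ell-1}[f\circ\phi]\to\Lambda_{\ell-1}(\Phi f).
\]
The limit is positive for $f=|\cdot|^\alpha$, so $A_\ell$ is admissible. Integration by parts gives $J(rs)-J(s)\sim\alpha\log r$ as $r,s\to\infty$. Now \eqref{eq:bias}, \eqref{eq:step} and \eqref{eq:cost}, with $r=b_\ell$, give the claim for $\ell$.

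\noindent{\bf Case $\beta>0$ or $\alpha=2$.}
Put $\omega_1=N^{\beta+1}$ and $\omega_\ell=N^{\beta+1-\beta'}$ for $\ell\ge2$, so that $A_\ell^\alpha=n_{\ell-1}\omega_{\ell-1}N^{\beta'}$. Let $u(y)=\alpha\log^+|y|/N$. We show by induction that the scalings up to $A_\ell$ are admissible, and that the image of $f(\phi(y))\rho_\ell(dy)/\omega_\ell$ under $u$ converges weakly to $e_\ell^f$. Since $\alpha\log b_\ell/N\to\theta_\ell$, the second statement follows from
\begin{equation}\label{eq:cdf}
\omega_\ell^{-1}\nu_\ell[f\circ\phi;|y|\le e^{vN/\alpha}]\to e_\ell^f([0,v]),\qquad v>0,
\end{equation}
where $e_\ell^f$ is extended beyond $\theta_\ell$ by the same formula. For $\ell=1$, this is \eqref{eq:first}.

Assume the claim for $\ell-1$, and write $\rho=\rho_{\ell-1}$, $\theta=\theta_{\ell-1}$, $A=A_\ell$ and $r=e^{vN/\alpha}$. Since $\beta'>0$, we have, uniformly for $0<s\le e^{CN}$,
\[
\frac{\kappa_\alpha s^\alpha Q(s)}{N^{\beta'}}=G(u(s))+o(1),\qquad\frac{J(s)}{N^{\beta+1}}=\frac{u(s)^{\beta+1}}{\beta+1}+o(1).
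\]
Fix $\delta>0$. On the part of the support of $\rho$ where $|\phi(y)|\ge\delta(1+|y|)$, we have $u(A/|\phi(y)|)=(\theta-u(y))^++o(1)$ and $u(rA/|\phi(y)|)=(\theta-u(y))^++v+o(1)$, uniformly. On the rest, we use that $Q(A/a)$ and $\E[|Wa|^\alpha\wedge(rA)^\alpha]$ are nondecreasing in $a$. This gives
\[
A^\alpha Q(A/|\phi|)\le C\delta^\alpha(1+|y|)^\alpha N^{\beta'},\qquad|\phi|^\alpha J(rA/|\phi|)\le C\delta^\alpha(1+|y|)^\alpha N^{\beta+1}
\]
for large $\bn$, with $C$ independent of $\delta$. The symmetry of $\rho$ gives $\rho[(1+|y|)^\alpha]\le C\rho[1+|\phi|^\alpha]\le C\omega_{\ell-1}$. Letting $\bn\to\infty$ and then $\delta\to0$, we obtain
\[
\kappa_\alpha\Gamma_\ell[f]\to\int G(\theta-u)\,e_{\ell-1}^f(du).
\]
The limit is positive for $f=|\cdot|^\alpha$, so $A$ is admissible. In the same way, \eqref{eq:step} and \eqref{eq:cost} give
\[
\omega_\ell^{-1}\pi_\ell[f\circ\phi;1<|y|\le r]\to\int\!\!\int_0^v(\theta-u+w)^\beta\,dw\;e_{\ell-1}^{\Phi f}(du).
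\]
It remains to add the other part of $\nu_\ell$. If $\alpha<2$, then $\omega_\ell=N$ and we use \eqref{eq:bias}. If $\alpha=2$, then $\omega_\ell=1$ and $\mu_\ell[f\circ\phi;|y|\le r]\to\mu_\ell^*[f\circ\phi]$. This proves \eqref{eq:cdf}.
\end{proof}

\appendix

\section{Auxiliary Lemmas}

The first lemma collects standard facts about regular variation.

\begin{lemma}\label{lem:rv}
Let $W$ be symmetric, and let $Q(t)=\E\,q(W/t)$ be regularly varying with index $-\alpha$, where $0<\alpha\le2$.
\begin{enumerate}[(a)]
\item As $t\to\infty$, $\P(|W|>t)/Q(t)\to1-\alpha/2$ and $\P(|W|>t)=o(\E[1\wedge|W/t|^\alpha])$.
\item As $s\to0$, $1-\psi_W(s)\sim\kappa_\alpha Q(1/|s|)$.
\item For $p>\alpha$, $\sup_{a\ge0}|Q(s/a)/Q(s)-a^\alpha|/(1+a^p)\to0$ as $s\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $t^2Q(t)=\int_0^{t^2}\P(W^2>u)\,du$. So the first claim in (a) is the monotone density theorem \cite[Theorem 1.7.2]{bgt}. The second claim repeats the first if $\alpha=2$, and is \cite[Proposition 1.5.9a]{bgt} if $\alpha<2$.

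For $\alpha<2$, Pitman's theorem \cite[Theorem 1]{pitman} states that $1-\psi_W(s)\sim c_\alpha\P(|W|>1/|s|)$, which gives (b). For $\alpha=2$, combine (a) with $|1-\cos x-q(x)/2|\le\delta^2q(x)+2\cdot1_{\{|x|>\delta\}}$, valid for $0<\delta<1$.

In (c), the convergence is uniform for bounded $a$, by monotonicity. For $a\ge1$ and $\alpha<p'<p$, Potter's bounds \cite[Theorem 1.5.6]{bgt} and $Q\le1$ give $Q(s/a)/Q(s)\le Ca^{p'}$ for large $s$.
\end{proof}

\begin{lemma}\label{lem:point}
Let $h\in\cH$, $a>0$, $\eps>0$ and $M\ge1$. There is $C$ such that, for all $x,s\in\R^k$ and $t\ge1$,
\begin{align}
|h(x+s)^a-h_\infty(x)^a|&\le\eps|x|^a+C(1+|s|^a),\nonumber\\
\big|q(h(x+s)/t)-q(h_\infty(x)/t)\big|&\le\eps\,q(x/t)+q(x/(Mt))+C\big(q(s/t)+t^{-2}\big).\label{eq:pointwise}
\end{align}
\end{lemma}

\begin{proof}
If $|x|\ge K(1+|s|)$ with $K$ large, the first left side is at most $\eps|x|^a$, because $h_\infty$ is homogeneous and uniformly continuous on bounded sets. Otherwise it is at most $C(1+|s|^a)$. The second inequality is trivial if $|x|\ge Mt$ or $|s|\ge t$. In the remaining case $|x|^2/t^2\le M^2q(x/t)$, and we apply the first inequality with $a=2$ and with $\eps/M^2$ in place of $\eps$.
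\end{proof}

The last lemma is a nonasymptotic form of the principle of one large summand.

\begin{lemma}\label{lem:jump}
Let $S=\sum_jX_j$ be a finite sum of independent symmetric vectors in $\R^k$, and put $D(t)=\sum_j\E\,q(X_j/t)$. Let $h\in\cH$, $\eps>0$ and $M\ge1$. There are constants $C_1=C_1(h,\eps,M)$ and $C_2=C_2(h)$ such that the following holds for $t\ge1$, with
\[
\Delta(p)=\eps D(t)+D(Mt)+C_1p\,(D(t)+t^{-2}).
\]
\begin{enumerate}[(a)]
\item If $E_j\in\sigma(X_j)$ and $p=\sum_j\P(E_j)\le1$, then
\[
\Big|\E\Big[q(h(S)/t);\bigcup_jE_j\Big]-\sum_j\E\big[q(h_\infty(X_j)/t);E_j\big]\Big|\le\Delta(p).
\]
\item If $0<\delta<1$ and $D(\delta t)\le1$, then
\[
\Big|\E\,q(h(S)/t)-\sum_j\E\,q(h_\infty(X_j)/t)\Big|\le\Delta(D(\delta t))+C_2\big(\delta^2D(\delta t)+t^{-2}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The truncated variables $X_j1_{\{|X_j|\le t\}}$ are centered. So every subsum $S'$ of $S$ satisfies
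\begin{equation}\label{eq:subadd}
\E\,q(S'/t)\le\sum_j\P(|X_j|>t)+t^{-2}\sum_j\E[|X_j|^2;|X_j|\le t]=D(t).
\end{equation}

(a) Apply \eqref{eq:pointwise} with $x=X_j$ and $s=S-X_j$. By independence and \eqref{eq:subadd},
\[
\sum_j\E\big[|q(h(S)/t)-q(h_\infty(X_j)/t)|;E_j\big]\le\eps D(t)+D(Mt)+Cp\,(D(t)+t^{-2}).
\]
Next, $0\le\sum_j1_{E_j}-1_{\bigcup_jE_j}\le\sum_{i\ne j}1_{E_i\cap E_j}$, and
\[
q(h(S)/t)\le C\big(t^{-2}+q(X_i/t)+q(X_j/t)+q((S-X_i-X_j)/t)\big).
\]
Hence the overcounting contributes at most $C(p^2t^{-2}+2pD(t)+p^2D(t))$.

(b) Use (a) with $E_j=\{|X_j|>\delta t\}$, for which $p\le D(\delta t)$. Outside $\bigcup_jE_j$, the sum $S$ equals the sum of the centered variables $X_j1_{E_j^c}$. So both $\E[q(h(S)/t);\bigcap_jE_j^c]$ and $\sum_j\E[q(h_\infty(X_j)/t);E_j^c]$ are at most
\[
Ct^{-2}\Big(1+\sum_j\E[|X_j|^2;E_j^c]\Big)\le C\big(t^{-2}+\delta^2D(\delta t)\big).\qedhere
\]
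\end{proof}

\end{document}
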